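# A polynomial-time approximation scheme for ordered traveling salesman tour and path problems in the Euclidean plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ordered traveling salesman problem, a tour must visit $n$ points, some in a prescribed order and the remaining *free* points at any time. For points in the Euclidean plane we give a deterministic $(1+\varepsilon)$-approximation algorithm that runs in $n^{\mathrm{poly}(1/\varepsilon)}$ time, however many points are ordered. The best published ratio is 1.791, which holds in every metric. In the plane, the scheme also applies to the multi-path traveling salesman problem. It further applies to the ordered cluster tour and path problems with free points, provided that free points may not interrupt a cluster or that the clusters have bounded size. This proviso cannot be dropped: for interruptible clusters of unbounded size, the tour problem has no polynomial-time approximation scheme in the plane unless P = NP.

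*Keywords:* Traveling salesman problem; Ordered clusters; Approximation scheme; Euclidean plane

## 1. Introduction

We study the ordered cluster traveling salesman problem (OCTSP) with free points. Its $n$ nodes are divided into a depot $C_0$, clusters $C_1,\dots,C_K$ and a set $F$ of free points. We want a shortest tour from the depot through all nodes that completes each $C_i$ before it begins $C_{i+1}$. The clusters are *uninterrupted* if free points may be visited only between clusters, and *interruptible* if free points may be visited at any time. The clusters model appointments or priority classes, and the free points model work that can be done along the way.

For $F=\emptyset$ this is the problem of Anily, Bramel and Hertz [2]. When all clusters are singletons, the two versions coincide and form the *ordered TSP*. A close relative is the *multi-path TSP*: given pairs $(s_i,t_i)$ and a set $F$, find $s_i$–$t_i$ paths of minimum total length that together visit $F$.

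In general metrics, Anily et al. [2] obtained the ratio $5/3$ when there are no free points. For the ordered TSP, Böckenhauer et al. [7] gave the ratio $5/2$. Armbruster et al. [3] and Böhm et al. [8] lowered it to $3/2+1/e$. Alimi and Ruderer [1] recently obtained 1.791 for the ordered TSP and 1.8833 for the multi-path TSP.

In the Euclidean plane, the TSP has a polynomial-time approximation scheme (PTAS), due to Arora [4] and Mitchell [11]. A PTAS for the OCTSP without free points follows by dynamic programming over the first and last node of each cluster. Arora's method also handles a fixed number of paths that share their points (see, e.g., Sitters [12]). When the number of ordered points or pairs is part of the input, we know of no published ratio for the plane that improves on those of [1].

In this paper we give a PTAS for the ordered TSP and the multi-path TSP in the plane. It extends to uninterrupted clusters of any size and to interruptible clusters of bounded size (Theorems 4.4 and 5.1). We also show that interruptible clusters of unbounded size admit no PTAS in the plane unless P = NP (Theorem 6.1).

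Arora's method reconnects a tour so that few strands cross each square of a dissection. That step is unavailable here. Reconnecting different legs destroys the order, and all legs may have to cross the same square. We therefore keep all crossings and record them approximately. Legs with almost the same endpoints form a single flow, and $O(\log n)$ bits describe a flow across the boundary of a square well enough. But legs occur at about $\log n$ different scales, so this alone takes about $\log^2 n$ bits per square.

The main idea is to regroup the strands on the schedule of a binary counter. A group that lasts for a $2^{-i}$ fraction of the levels needs only that fraction of the bits, up to a factor polynomial in $i$. It is formed with relative error about $\varepsilon/i^2$. Both series converge.

The shifted dissection, the portals and the counting of noncrossing patterns come from Arora's work [4]. Rounded boundary data of logarithmic size appear in [5], and a coarse grid inside each square is used to track terminals in [9]. The schedule is that of the logarithmic method for data structures [6].

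## 2. Preliminaries

Points have rational coordinates, and different nodes may share a location. We write $|st|$ for Euclidean distance. Running times count arithmetic operations, and we ignore the negligible error in evaluating square roots. Constants in $O(\cdot)$ are absolute.

We reduce all our algorithmic problems to the following *path selection problem* (PSP). The input is a finite point set $F$ and one or more *menus*. A menu is an explicit nonempty list of *options*. An option consists of a nonnegative fee and between 1 and $p$ ordered pairs of points, called its endpoints.

A solution selects one option from each menu, and a polygonal $s$–$t$ path for each pair $(s,t)$ of a selected option. Every point of $F$ must lie on some path. The cost is the sum of the selected fees and the path lengths, and OPT is the minimum cost.

The *diameter* $D$ of a menu is the diameter of the set of all endpoints in all its options. We require every option to satisfy

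$$\text{fee}+\sum_{(s,t)}|st|\ \ge\ D. \tag{1}$$

The menu diameters therefore sum to at most OPT. The multi-path TSP is the case in which each menu has one option, with one pair and no fee.

Let $N$ be $|F|$ plus the total number of pairs listed. Fix an integer $g\ge\max(p,2)$ and put $a=g^2$. An instance is *normalized*, with side $L=2^h\ge 8gN$, if all coordinates lie in $\mathbb Z+\frac12$ and between $0$ and $L/(4g)$.

**Property 2.1.** *Suppose that for normalized instances a solution of cost at most $(1+O(p/g))\mathrm{OPT}+O(N)$ can be found in $L^{\mathrm{poly}(g)}$ time. Then for every instance a solution of cost at most $(1+O(p/g))\mathrm{OPT}$ can be found in $(gN)^{\mathrm{poly}(g)}$ time.*

**Proof.** Select from each menu an option that minimizes the left side of (1), and use straight paths. Reach each point of $F$ by a round trip from the nearest selected endpoint. Let $\Lambda$ be the resulting cost. Each point of $F$ is within OPT of some endpoint, and hence within $2\,\mathrm{OPT}$ of a selected one. Thus $\mathrm{OPT}\le\Lambda\le5N\,\mathrm{OPT}$. If $\Lambda=0$ we are done. Otherwise scale so that $\Lambda=gN^2$, which gives $N\le5\,\mathrm{OPT}/g$.

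Join input points at distance at most $\Lambda$. The endpoints of a menu lie in one component, and so do the input points on an optimal path. The components are therefore independent instances, each of diameter at most $2gN^3$.

Translate each component and move its points to nearest half-integer points. Restore (1) by adding $2(r+1)$ to the fee of each option with $r$ pairs. The components are now normalized with $L=O(g^2N^3)$. Transferring solutions in either direction costs $O(N)=O(\mathrm{OPT}/g)$ in total. □

From now until the end of Section 4 we work with a normalized instance.

*The dissection.* Choose $\xi,\eta$ independently and uniformly from $\{0,\dots,L/2-1\}$. The *root* is the square of side $L$ with lower left corner $(-\xi,-\eta)$. Split it recursively into four equal squares. The closed squares at depth $d$ are called *cells* and have side $S_d=L/2^d$. The lines containing their sides form the *depth-$d$ grid*. The *leaves*, at depth $h$, are unit squares, and each input point is the center of a leaf.

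For $d\ge1$, a given axis-parallel integer line passing between the input points is in the depth-$d$ grid with probability $1/S_d$. This gives:

**Property 2.2.** *Fix an axis-parallel box spanned by input points. The expected number of depth-$d$ grid lines that meet it is at most the sum of its width and height, divided by $S_d$.*

*Flows.* An *arc* is a directed segment. Let $[s,t]$ be the vector, indexed by points, with $+1$ at $s$ and $-1$ at $t$; we put $[s,s]=0$. The *divergence* $\partial E$ of a multiset $E$ of arcs is the sum of their vectors.

For a finitely supported integer vector $\beta$ with sum zero, let $W(\beta)$ be the least total length of a multiset of arcs with divergence $\beta$. It is computed by solving a transportation problem. We have $W(-\beta)=W(\beta)$ and $W(\beta+\beta')\le W(\beta)+W(\beta')$.

*Gates.* Let $Q$ be a cell of side $S$, and let $\mu\ge a$ be an integer. Divide $Q$ into $a\times a$ equal *tiles*, and divide each side of $Q$ into $\mu$ equal *intervals*. A point shared by two tiles, or by two intervals, is assigned to the upper or right one. The corners of $Q$ belong to no interval.

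The tiles and intervals are the *$\mu$-gates* of $Q$. When a gate is used as a point, we mean its center. The $\mu$-gate of a non-corner point of $Q$ is its interval if the point is on the boundary, and its tile otherwise. The distance from the point to its gate is at most $S/\mu$ in the first case and $S/a$ in the second.

A vector on the $\mu$-gates is *$\mu$-round* if it equals $qz$, where $q\in\{1,2,4,\dots,L\}$ and $z$ is an integer vector with sum zero and $\|z\|_1\le9a\mu$. There are $a^2+4\mu\le5a\mu$ gates, so there are at most $(h+1)2^{O(a\mu)}$ round vectors.

**Property 2.3.** *Let $\beta$ be a sum of $r\le L$ vectors $[x,x']$, where $x,x'$ are non-corner points of $Q$. Suppose that $\iota$ of these $2r$ points are interior to $Q$. Then some $\mu$-round vector $v$ satisfies*

$$W(\beta-v)\le 5rS/\mu+\iota S/a.$$

**Proof.** Moving each point to its gate costs at most $2rS/\mu+\iota S/a$ and gives a vector $\beta'$ with $\|\beta'\|_1\le2r$. If $r\le a\mu$, take $v=\beta'$.

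Otherwise choose a power of two $q$ with $r/(2a\mu)<q\le r/(a\mu)$. List the gates along a path that snakes through the tiles and then follows the boundary. This path has length at most $(a+6)S\le3aS$. Define $v$ by rounding each prefix sum of $\beta'$ down to a multiple of $q$. Then $v$ has sum zero, and

$$\|v/q\|_1\le2r/q+5a\mu\le9a\mu.$$

The prefix sums of $\beta'-v$ lie in $[0,q)$. So $\beta'-v$ is the divergence of fewer than $q$ copies of each arc of the path, and $W(\beta'-v)\le3aSq\le3rS/\mu$. □

## 3. The PSP algorithm

Let $H$ be the least power of two with $H\ge h$. For $1\le j<h$, let $w_j$ be the largest power of two dividing $j$, and define

$$i_j=\log_2(H/w_j)\ge1,\qquad a_j=a\,i_j^2,\qquad m_j=a_jw_j.$$

We call $i_j$ the *rank* of $j$. Also put $m_0=aH$. The schedule has two properties.

- **(A)** For each depth $d$, the indices $j$ with $j<d\le j+w_j$ have distinct ranks. Indeed, the intervals $(j,j+w]$, with $j$ an odd multiple of $w$, are disjoint.
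- **(B)** The terms of a sequence generated by $j\mapsto j+w_j$ have distinct ranks. Indeed, $2w_j$ divides $j+w_j$.

Property (A) will bound the running time, and (B) will bound the error.

*Classes.* A cell $Q$ of depth $j$, where $1\le j<h$, *creates* a class $c=(Q,s,t)$ for each ordered pair of its $a_j$-gates. This class stands for the strands that run through $Q$ from near $s$ to near $t$. It is *live* in the descendants of $Q$ at depths $j+1,\dots,j+w_j$, and it *expires* at depth $j+w_j$. Its precision is $\mu(c)=m_j$. One further class, class 0, holds closed walks. It is live in every cell, never expires, and has precision $\mu(0)=m_0$.

*States.* Let $\bot$ be an extra symbol, which stands for the paths already completed. A *pattern* of $Q$ is a partition of a set consisting of $\bot$ and some of the $m_0$-gates of $Q$. We require the blocks that contain only intervals to be noncrossing in the cyclic order of the boundary. A *state* of $Q$ consists of a pattern $\pi$ and, for each live class $c$, a $\mu(c)$-round vector $v_c$ on the gates of $Q$.

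A *spur* is a pair of opposite arcs of class 0. When we speak of connectivity, the vertices are points and directions are ignored.

**The path selection algorithm**

Carry out the following steps for every shift $(\xi,\eta)$, and return the best solution.

*Step 1 (menus).* For each menu, fix one of its endpoints $z$. Let $b$ be the depth with

$$g\max(D,1)\le S_b<2g\max(D,1).$$

Normalization ensures $1\le b<h$. The *home* of the menu is the depth-$b$ cell containing $z$. The menu is *split* if some endpoint lies outside its home.

For each endpoint $s$, put $s'=z$ if the menu is split, and $s'=s$ otherwise. Let $\hat s$ be the tile of the home that contains $s'$. Raise the fee of each option by $|s\hat s|+|\hat t\,t|$ for each of its pairs $(s,t)$.

For each cell $Q$, consider all vectors $y$ with entries in $\{0,\dots,N\}$, indexed by ordered pairs of tiles. Let $\mathrm{fee}_Q(y)$ be the least total raised fee of a selection from the menus with home $Q$ whose pairs $(\hat s,\hat t)$ have multiplicities $y$. Compute this table by adding one menu at a time. Here and below, the minimum of an empty set is $\infty$.

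*Step 2 (leaves).* Consider a leaf $Q$ and a state $(\pi,v)$. Join each interval of $\pi$ to the tile containing it by a spur. Do the same for the point of $F$ in $Q$, if there is one.

A *skeleton* is a list of fewer than $a^2$ arcs between tiles, each labeled with a live class. It is *feasible* if, together with the spurs, it connects each block of $\pi$ and connects $F\cap Q$ to a gate of $\pi$. If $E_c$ denotes its arcs of class $c$, its cost is

$$\text{length of skeleton and spurs}+\sum_cW(v_c-\partial E_c).$$

The *value* of the state is the least cost of a feasible skeleton.

*Step 3 (other cells, from the bottom up).* Consider a cell $Q$ of depth $d<h$ and a state $(\pi,v)$. A *plan* consists of:

- a state for each of the four children;
- a vector $y$ as in Step 1, extended by zero to pairs that involve an interval;
- a number $k_{cst}$ for each class $c$ that expires at $Q$ and each created class $(Q,s,t)$. It must have the form $qz$ with $q\in\{1,2,4,\dots,L\}$ and $z\in\{0,\dots,2a_d\}$.

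At the root, only the first item is present.

Join each tile in a child's pattern by a spur to the tile of $Q$ containing it. If an interval in a child's pattern lies on the boundary of $Q$, join it by a spur to the $m_0$-interval of $Q$ containing it. Each remaining interval of a child coincides with an interval of a neighboring child.

Form a graph $T$ from these spurs by also joining the members of each block of each child, and joining $\bot$ to $s$ and $t$ whenever $y_{st}>0$. The plan is *feasible* if each block of $\pi$ lies in one component of $T$, and each block of each child is connected in $T$ to a block of $\pi$.

Let $v'_c$ be the sum of the children's vectors for class $c$. Call a live class *continuing* if it does not expire at $Q$. The cost of the plan is

$$\begin{aligned}
&\mathrm{fee}_Q(y)+\text{length of spurs}+\sum_{c\text{ continuing}}W(v_c-v'_c)\\
&\quad+\sum_{c\text{ expiring}}W\Big(v_c-\sum_{s,t}k_{cst}[s,t]\Big)
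+\sum_{s,t}W\Big(\big(y_{st}+\sum_ck_{cst}\big)[s,t]-v'_{(Q,s,t)}\Big).
\end{aligned}\tag{2}$$

The value of the state is the minimum, over feasible plans, of (2) plus the values of the four child states.

*Step 4 (output).* Let VAL be the value of the root state with $v_0=0$ and $\pi=\{\{\bot\}\}$. Trace back the minimizing choices and assemble a solution as in Lemma 4.1 below.

We now bound the running time. By (A), at most $(a^2+4ai^2)^2\le25a^4i^4$ classes of rank $i$ are live in a cell. Each has precision $ai^2H/2^i$. The logarithm of the number of choices for all the vectors, including that of class 0, is therefore at most

$$O(a^2H)+\sum_{i=1}^{\log_2H}25a^4i^4\Big(O\big(a^2i^2H/2^i\big)+\log_2(h+1)\Big)=O(a^6H).$$

In a pattern, each gate is absent, lies in a block of intervals only, or lies in one of at most $a^2+1$ other blocks. A cyclically ordered set of size $r$ has at most $4^r$ noncrossing partitions. So there are at most $(a^2+3)^{4m_0+a^2}4^{4m_0}=2^{O(a^3H)}$ patterns.

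There are $(N+1)^{a^4}=2^{O(a^4H)}$ vectors $y$. A plan has $O(a^8\log^{10}H)$ numbers $k_{cst}$, each described by $O(\log(aH))$ bits. Hence all states, skeletons and plans can be enumerated in $2^{O(a^9H)}$ time. There are $O(L^2)$ cells and $O(L^2)$ shifts, and $H<2h$. The total time is thus $L^{O(a^9)}$.

## 4. Analysis of the worst-case performance

We first show that VAL bounds the cost of the output. We then bound VAL by reading a state for every cell off an optimal solution.

**Lemma 4.1.** *If VAL is finite, Step 4 yields a PSP solution of cost at most VAL.*

**Proof.** We prove by induction that a state $(\pi,v)$ of $Q$ with finite value can be realized by:

- an option from each menu whose home is $Q$ or a descendant of $Q$;
- a *completed* walk from $\hat s$ to $\hat t$ for each pair of these options;
- a multiset of arcs with divergence $v_c$ for each live class $c$.

The raised fees and the lengths sum to the value of the state. Moreover, if $\bot$ is joined to the ends of all completed walks, then each block of $\pi$ is connected, and each point of $F\cap Q$ is connected to a block.

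At a leaf, take the skeleton, the spurs, and arcs attaining each term $W(\cdot)$.

At any other cell, take the union of the children's realizations and add the spurs. For a created class $(Q,s,t)$, add arcs attaining its term in (2). Its divergence becomes $k[s,t]$, where $k=y_{st}+\sum_ck_{cst}$. Its arcs therefore decompose into $k$ walks from $s$ to $t$ and some closed walks. If $s=t$, the $k$ walks are single points.

Use $y_{st}$ of these walks as completed walks for the selection attaining $\mathrm{fee}_Q(y)$. Give $k_{cst}$ of them to each expiring class $c$, and give the closed walks to class 0. Then add arcs attaining the other terms of (2). Each live class $c$ now has divergence $v_c$. No arc has been removed, so vertices connected in $T$ are connected in the realization. Feasibility of the plan completes the induction.

At the root, class 0 is the only live class. Its divergence is zero, so each of its components is Eulerian. Each point of $F$ lies on a completed walk or in a component that shares a vertex with one. Splice these components into the walks and discard the others. Finally, extend each walk to its true endpoints $s$ and $t$. The increase in the fees pays for this. □

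*Reference curves.* Fix an optimal solution in which the inner vertices of the paths are the points of $F$, each used once. For a selected pair $(s,t)$, let $P$ be its path, $D$ the diameter of its menu, and $b$ the depth of its home. Put $\lambda=|P|+\max(D,1)$, where $|P|$ is the length of $P$. These quantities do not depend on the shift. We have $S_b<2g\lambda$, and by (1),

$$\sum_{\text{selected pairs}}\lambda\le(p+1)\mathrm{OPT}+N.\tag{3}$$

If the menu is not split and $P$ lies in its home, the *route* of the pair is $P$. Otherwise the route is the segment from $s'$ to $t'$, possibly a single point. In that case we also add a closed *loop*, which goes from $s'$ to $s$, follows $P$, and returns from $t$ to $s'$. In both cases the route runs from $s'$ to $t'$ inside the home.

The routes and loops are the *reference curves*. None of their vertices lies on a grid line. If a segment passes through a corner of a leaf, bend it slightly at one new vertex so that it avoids all corners. This can be done without changing its number of crossings with any grid line, and with total added length at most 1. The curves then have at most $8N\le L$ segments.

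By Property 2.2, a pair needs a loop with probability $O(\lambda/S_b)$. It then gains at most three segments, each of length at most $D$. Its contribution to the raised fee is at most $2S_b/a$, plus $2D$ if the menu is split. Let $Z$ be the sum of the selected raised fees and the lengths of all reference curves. Since $D/S_b\le1/g$ and $S_b/a<2\lambda/g$,

$$\mathbb E[Z]\le\mathrm{OPT}+O\Big(\sum\lambda/g\Big)+1.\tag{4}$$

Let $X_d$ be the number of crossings of a pair's route and loop with the depth-$d$ grid. The added segments depend on the shift, but they join endpoints of the menu, so they cross only lines that meet its fixed bounding box. Property 2.2 therefore gives

$$\mathbb E[S_dX_d]=O(\lambda)\ \text{ for all }d,\qquad \mathbb E[S_d(X_d+1)]=O(g\lambda)\ \text{ for }d\ge b.\tag{5}$$

*Reference states.* Cutting the curves at the depth-$d$ grid gives the *pieces* at depth $d$. Each piece lies in one cell, and a cell contains at most $L$ pieces. An uncut loop has no ends. Every other piece has a start and an end, each of which is a boundary crossing or an endpoint of a route. At depths $d\le b$, a route is a single piece, which we call *completed*.

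Pieces of loops have class 0. The *checkpoints* of a route are the terms below $h$ of the sequence that starts at $b$ and continues by $j\mapsto j+w_j$. Each depth $d>b$ satisfies $j<d\le j+w_j$ for exactly one checkpoint $j$. A piece of the route at depth $d$ is part of a piece at depth $j$, which lies in some cell $R$. We give it the class $(R,s,t)$, where $s$ and $t$ are the $a_j$-gates of the start and end of that larger piece. Completed pieces have no class.

Let $\beta(Q,c)$ be the sum of $[\text{start},\text{end}]$ over the pieces of class $c$ in $Q$ that have ends. Let $v(Q,c)$ be the $\mu(c)$-round vector supplied for it by Property 2.3.

Next define a graph $J(Q)$ on the pieces in $Q$, the $m_0$-gates of $Q$, and $\bot$. Two pieces are adjacent if they intersect. A completed piece is adjacent to $\bot$. Every other piece is adjacent to the gates of its ends, if it has any. Delete the isolated gates. The components of $J(Q)$ induce a partition $\pi(Q)$ of $\bot$ and the remaining gates.

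Every piece is connected in $J(Q)$ to a block of $\pi(Q)$. This is immediate except for an uncut loop, and such a loop meets its route at $s'$.

**Lemma 4.2.** *Each $\pi(Q)$ is a pattern. Suppose that a non-leaf cell $Q$ and its children are given these patterns, and that $y$ counts the selected pairs with home $Q$. Then the plan is feasible.*

**Proof.** Consider a component of $J(Q)$ that contains no tile and does not contain $\bot$. The union of its pieces and intervals is a path-connected subset of $Q$. Different components of this kind give disjoint sets, because pieces meet the boundary only at their ends. Two disjoint path-connected subsets of a square cannot contain alternating boundary points. Hence $\pi(Q)$ is a pattern.

Each piece of $Q$ consists of subpieces in the children, and each subpiece is attached to a block of its child. Consecutive subpieces share an interval on the common side of two children. So the blocks of all subpieces of one piece lie in a single component of $T$, which we associate with that piece.

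We check that both ends of each edge of $J(Q)$ belong to the same component of $T$.

- Intersecting pieces have intersecting subpieces in some child.
- If a piece is adjacent to a gate of $Q$, the relevant end has a gate in a child's pattern. A spur joins these two gates.
- A completed piece whose home is below $Q$ is adjacent to $\bot$ in a child.
- A route with home $Q$ starts in a tile of a child's pattern. A spur joins that tile to $\hat s$, which is adjacent to $\bot$ because $y_{\hat s\hat t}>0$.

Thus each block of $\pi(Q)$ is connected in $T$. Finally, a block of a child either contains $\bot$ or is attached to a subpiece of some piece of $Q$. That piece is connected in $J(Q)$ to a block of $\pi(Q)$. □

**Lemma 4.3.** $\mathrm{VAL}\le Z+O(\Delta)$, *where $\Delta$ is the sum of the following charges:*

1. *$S_d/\mu(c)$ for each depth $d$ and each piece at that depth that has ends and has a class $c$;*
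2. *$S_j/a_j$ for each route, each of its checkpoints $j$, and each of its pieces at depth $j$;*
3. *$S_d/a$ for each route and each depth $d\ge b$;*
4. *$1/a$ for each piece at depth $h$ and each vertex of a reference curve.*

**Proof.** Give every cell its reference state. At the root this is the state used in Step 4. Put

$$e(Q,c)=W\big(\beta(Q,c)-v(Q,c)\big).$$

By Property 2.3, the sum of all these errors is at most a constant times charges 1 and 3. Each error will be used at most twice below, once at its cell and once at the parent.

*Leaves.* In a leaf $Q$, choose a spanning forest of the intersection graph of the pieces. For each forest edge, insert a common point as a vertex of both pieces. Move all vertices, including the ends of pieces, to the centers of their tiles. This adds length $O(1/a)$ per piece and per original vertex, and it keeps intersecting pieces connected.

Take a spanning forest of the resulting labeled arcs as the skeleton. Together with the spurs, it preserves all connections of $J(Q)$. A point of $F$ in $Q$ is a vertex of a piece, so it is connected to a gate. The skeleton is therefore feasible.

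The arcs omitted from the skeleton can be used in the transportation problems of Step 2. Hence the cost is at most the length of the curves in $Q$, plus $\sum_ce(Q,c)$, plus a constant times charge 4.

*Other cells.* Let $Q$ have depth $d<h$, and take $y$ as in Lemma 4.2. Then $\mathrm{fee}_Q(y)$ is at most the sum of the selected raised fees of the menus with home $Q$.

For an expiring class $c$, let $k^*_{cst}$ count its pieces in $Q$ whose start and end have $a_d$-gates $s$ and $t$. There is an allowed number $k_{cst}$ with

$$|k_{cst}-k^*_{cst}|\le k^*_{cst}/a_d.$$

Indeed, if $k^*_{cst}\le2a_d$ we may use $k^*_{cst}$ itself. Otherwise we round it down to a multiple of a power of two between $k^*_{cst}/(2a_d)$ and $k^*_{cst}/a_d$. The plan is feasible by Lemma 4.2, and we bound the remaining terms of (2).

For a continuing class, $\beta(Q,c)$ is the sum of the children's vectors $\beta(Q',c)$. Its term is thus at most $e(Q,c)+\sum_{Q'}e(Q',c)$.

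For an expiring class, moving the ends of its pieces to their $a_d$-gates turns $\beta(Q,c)$ into $\sum_{s,t}k^*_{cst}[s,t]$. For a created class $(Q,s,t)$, the sum of the children's vectors $\beta$ equals the sum of $[\text{start},\text{end}]$ over the $y_{st}+\sum_ck^*_{cst}$ pieces of $Q$ that pass to this class. The same move turns it into $(y_{st}+\sum_ck^*_{cst})[s,t]$.

In both cases the move costs at most $S_d/a_d$ per boundary end and $S_d/a$ per interior end. Replacing $k^*$ by $k$ costs $O(S_d/a_d)$ per piece. All these pieces belong to routes with checkpoint $d$. So these terms are at most the corresponding errors $e$, plus a constant times charges 2 and 3.

A spur from a tile is paid for by charge 3. A spur from an interval costs $O(S_d/m_0)$, and the interval contains an end of a piece in a child. Since $m_j=m_0\,i_j^2/2^{i_j}=O(m_0)$, charge 1 pays for it. Summing over all cells proves the lemma. □

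**Theorem 4.4.** *For $0<\varepsilon\le1$, the PSP in the Euclidean plane, under condition (1), has a deterministic $(1+\varepsilon)$-approximation algorithm that runs in $(N+1)^{\mathrm{poly}(p/\varepsilon)}$ time. In particular, the multi-path TSP in the plane has a PTAS when the number of pairs is part of the input.*

**Proof.** We bound the expected charges of one selected pair. By (5), its loop contributes $O(h\lambda/m_0)=O(\lambda/a)$ to charge 1.

Its route has at most $X_d+1$ pieces at depth $d$, and its checkpoints do not depend on the shift. A checkpoint $j$ governs at most $w_j$ depths, each with precision $m_j=a_jw_j$. By (5) and (B), the route's expected contribution to charges 1 and 2 is at most

$$O(g\lambda)\sum_{\text{checkpoints }j}\Big(\frac{w_j}{m_j}+\frac1{a_j}\Big)
\le O(g\lambda)\cdot\frac2a\sum_{i\ge1}\frac1{i^2}=O(\lambda/g).$$

Its contribution to charge 3 is at most $2S_b/a=O(\lambda/g)$. The pieces of its route and loop contribute $O(\lambda/g)$ to charge 4 in expectation. The vertices of all curves together contribute $O(N)$.

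Combining these bounds with (3), (4) and Lemma 4.3 gives

$$\mathbb E[\mathrm{VAL}]\le(1+O(p/g))\,\mathrm{OPT}+O(N).$$

The best shift does at least as well. Lemma 4.1 and Property 2.1 finish the proof, with $g$ a sufficiently large constant multiple of $p/\varepsilon$. □

**Remark 1.** The count of states uses the fact that the boundary of a cell is one-dimensional. We make no claim for higher dimensions. We have also not tried to reduce the exponent, which is too large for practical use.

## 5. The ordered tour and path problems

We now return to the OCTSP with free points. In its path version, the walk need not return to its start, and each of its two ends may be given or left open.

**Theorem 5.1.** *In the Euclidean plane, the tour and path versions of the OCTSP with free points have deterministic $(1+\varepsilon)$-approximation algorithms that run in time*

- *$n^{\mathrm{poly}(1/\varepsilon)}$ for uninterrupted clusters of any size;*
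- *$n^{\mathrm{poly}(B/\varepsilon)}$ for interruptible clusters of size at most $B$.*

*In particular, the ordered TSP in the plane has a PTAS.*

**Proof.** Consider the tour version, with optimal length OPT, and put $C_{K+1}=C_0$. The clusters occupy disjoint stretches of an optimal tour, so their diameters sum to at most OPT. Let $k=\lceil1/\varepsilon\rceil$. Choose a residue class of indices modulo $k$ whose clusters have total diameter at most $\varepsilon\,\mathrm{OPT}$. Call these indices, together with $0$ and $K+1$, *breaks*.

For each break $i$, fix the location $z_i$ of some node of $C_i$. Make the optimal tour pass through $z_i$ just before its first node of $C_i$. This adds at most $2\varepsilon\,\mathrm{OPT}$.

For consecutive breaks $i<i'$, we make one menu. It describes the travel from $z_i$ through $C_i,\dots,C_{i'-1}$ to $z_{i'}$, which involves at most $k$ clusters.

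*Uninterrupted clusters.* For all $u,u'\in C_j$, compute a $(1+\varepsilon)$-approximate shortest path from $u$ to $u'$ through $C_j$. Theorem 4.4 with one pair does this. An option chooses an entry $u_j$ and an exit $u'_j$ in each cluster of the menu. Its fee is the total length of the corresponding computed paths, and its pairs are

$$(z_i,u_i),\ (u'_i,u_{i+1}),\ \dots,\ (u'_{i'-1},z_{i'}).$$

There are at most $n^{2k}$ options, each with at most $k+1$ pairs.

*Interruptible clusters.* An option chooses an order within each cluster of the menu. Its pairs are the consecutive points of the resulting sequence from $z_i$ to $z_{i'}$, and its fee is zero. There are at most $(B!)^k$ options, each with at most $kB+1$ pairs.

In either case, the left side of (1) is the length of a connected curve through all endpoints of the menu, so (1) holds. The modified optimal tour gives a PSP solution of cost at most $(1+\varepsilon)(1+2\varepsilon)\mathrm{OPT}$.

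Conversely, concatenate the paths of any PSP solution, including the paths paid for by fees. Serve each cluster node in its designated place, serve each free point on one of the paths that join the pairs, and shortcut everything else. The result is a feasible tour of no greater cost. Apply Theorem 4.4 and rescale $\varepsilon$.

For the path version, try every choice for an end that is not given. Put singleton clusters $C_0$ and $C_{K+1}$ at the two end locations, and use the same construction. □

**Remark 2.** The same proof covers any number of vehicles, each with its own depot and its own ordered clusters, that share the free points and minimize total length. One forms the menus for each vehicle and pools them.

## 6. Interruptible clusters of unbounded size

The restriction on the clusters in Theorem 5.1 cannot be removed.

**Theorem 6.1.** *There is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate the OCTSP with free points and interruptible clusters of unbounded size within $1+\varepsilon_0$, even in the Euclidean plane.*

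**Proof.** Consider formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. Feige [10] shows that, for some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\delta$ fraction of the clauses. Take such a formula, with $\nu$ variables and $5\nu/3$ clauses. Greedily color the clauses with colors $1,\dots,13$ so that clauses sharing a variable have different colors.

*Construction.* Put $\ell=\nu^2$ and $M=14\ell$. For $0\le k<M$, *column* $k$ is the strip $[4k,4k+4]\times\mathbb R$. From left to right, group the columns into *stages* $0,\dots,13$ of $\ell$ columns each.

Each literal $u$ has two clusters, $A_u$ and $B_u$. In each stage, give every cluster a *lane*, which is a height in $\{10,20,\dots,40\nu\}$, as follows.

- In stage 0, $B_x$ and $B_{\bar x}$ share a lane, for each variable $x$.
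- In stage $t\ge1$, each clause of color $t$ has a lane, shared by the clusters $A_u$ of its three literals.
- No other clusters share a lane.

In column $k$, a cluster with lane $Y$ has the two nodes $(4k+1,Y+1)$ and $(4k+3,Y-1)$. Each shared lane $Y$ also has the free point $(4k+2,Y)$.

The depot is at $(0,0)$. For each variable $x$ in turn, the order of the clusters continues with

$$A_x,\ B_x,\ \{(4M,0)\},\ B_{\bar x},\ A_{\bar x},\ \{(0,0)\}.$$

Every feasible tour thus consists of one path for each literal $u$. Read from $(0,0)$ to $(4M,0)$, this path visits all of $A_u$ before any node of $B_u$. Put $\Gamma=2\nu(8+4\sqrt2)M$.

*Satisfiable formulas.* A cluster can be served by one zigzag pass, at cost $4\sqrt2$ per column. This pass goes through the free points of its lanes. A cluster can also be served by going out along its upper nodes and back along its lower nodes, at cost 8 per column.

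For a true literal $u$, zigzag through $A_u$ and go out and back on $B_u$. For a false literal, go out and back on $A_u$ and zigzag through $B_u$. Every clause has a true literal and every variable has a false one, so all free points are visited. Lane changes and connections at the ends cost $O(\nu)$ per literal. The tour has length at most $\Gamma+O(\nu^2)$.

*A lower bound for every tour.* Cut the path of each literal $u$ at its last node of $A_u$, and let $k_u$ be the column of this node. The first part serves $A_u$ and the second serves $B_u$. Discard columns $0$ and $M-1$ and all columns $k_u$. At most $2\nu+2$ columns are discarded.

For the part serving $A_u$, call a retained column *single* if it is left of $k_u$, and *double* otherwise. For the part serving $B_u$, interchange the two names. Each part crosses each of its double columns at least twice, because its cluster has nodes in both extreme columns.

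Suppose a part visits $f$ free points in a double column. Mark these points and its own two nodes there. The heights of the $f+2$ marked points differ pairwise by at least 1. Choose two non-overlapping subpaths that cross the column from side to side within it. If such a subpath contains $q\ge1$ marked points, its length is at least

$$\sqrt{16+(q-1)^2}\ \ge\ 4+(q-1)/9.$$

The bound on the right also holds for $q=0$. Each marked point on neither subpath accounts for further length at least $1/2$, inside the disc of radius $1/2$ around it. These open discs are disjoint and do not reach the sides of the column. So the part has length at least $8+f/9$ in the column.

Now consider the single columns of a part. Draw open discs of radius $\sqrt2$ around its own nodes in these columns. Draw open discs of radius $1/2$ around the free points it visits there that are not on its own lane. All these discs are disjoint, contain neither end of the part, and avoid its double columns. Inside each disc, the part has length at least the diameter of the disc. This gives $4\sqrt2$ per single column, plus 1 for each such free point.

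Call a free point in a retained column *costly* if that column is double for every cluster on its lane. Whichever part visits a costly point pays at least $1/9$ for it in the bounds above. Each retained column is single for one part of a literal and double for the other. If there are $U$ costly points, the tour therefore has length at least

$$\Gamma-O(\nu^2)+U/9.\tag{6}$$

*Formulas far from satisfiable.* Call a literal $u$ *high* if $k_u\ge\ell$. If a clause has no high literal, all retained free points on its lane are costly. Call a variable *conflicting* if both its literals are high. In that case all retained free points on its lane in stage 0 are costly.

Set $x$ true exactly when the literal $x$ is high. Every falsified clause either has no high literal or contains a conflicting variable. At least $5\delta\nu/3$ clauses are falsified, and each variable lies in five clauses. So the clauses with no high literal and the conflicting variables together number at least $\delta\nu/3$. Hence

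$$U\ge(\delta\nu/3)(\ell-2\nu-2).$$

By (6), every tour has length at least $\Gamma+\delta\nu^3/27-O(\nu^2)$. Since $\Gamma=28(8+4\sqrt2)\nu^3$, the two cases differ by a constant factor greater than 1 for all large $\nu$. □
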